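# The Window Complexity of Causal Identification without Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

One population covariance matrix does not determine a linear causal graph, so second-order methods rely on changes in the noise variances. Rathod et al. (2026) argue that rank-$r$ changes on $d$ variables require a window of $\lceil d/r\rceil$ time steps, and that Student's $t_\nu$ noise costs a factor $\gamma=1+3/(\nu-4)$ in sample size. This paper determines how far the window can be shortened when the shocks are independent $t_\nu$ variables and each time step supplies a sample covariance matrix. For $\nu>4$ and large samples, the optimal window is $(\log d-\frac12\log\log d)/\mathcal I+O(1)$, even when no variance changes. The constant $\mathcal I$ is explicit and increases with $\gamma$, so the penalty becomes a gain. For $2<\nu\le4$ we prove matching finite-sample bounds once the sample size exceeds a power of $d$. Finally, we exhibit a family on which recovery succeeds, then becomes impossible, then succeeds again as the sample size grows.

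## 1 Introduction

Learning a causal graph from second moments requires something that separates graphs with equal covariance. The usual choice is heterogeneity: the mechanism stays fixed while the noise variances move. In the analysis of Rathod et al. (2026), the required window $\lceil d/r\rceil$ does not depend on the tails of the noise, and heavy tails only make estimation harder.

That window bound concerns population moments, whereas an algorithm receives sample moments. With independent heavy-tailed shocks, sample variances fluctuate more, relative to sample cross-products, than they do with Gaussian shocks. Sampling error therefore has preferred directions, and these are the directions of the shocks.

The contributions are:

- **The optimal window.** For $\nu>4$ we find the large-sample minimax error up to a constant factor, and hence the optimal window up to an additive constant (Theorem 4.2).
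- **The threshold under infinite kurtosis.** For $2<\nu\le4$ and enough samples per step, recovery from $T$ steps is possible exactly when a truncated kurtosis exceeds a constant multiple of $d^{2/(T-1)}$ (Proposition 4.3 and Theorem 4.6).
- **An example where more data hurts.** A single sample covariance matrix can determine the graph, but only while the sample is small enough (Theorem 5.1).

## 2 Related Works

**Causal identification from heterogeneous covariances.** Joint diagonalization of block covariances was developed by Pham and Cardoso (2001), among others, and its statistical behaviour is studied by Bachoc et al. (2024) and Bi et al. (2026). Ghassami et al. (2017) orient edges through the invariance of regression coefficients. Montagna (2025) and Rathod et al. (2026) give identifiability conditions under variance shifts. Ouyang, Wang and Seigal (2026) recover the graph from $\lceil\log_2d\rceil$ interventional contexts. These results need the population covariances to differ. Our estimators borrow joint diagonalization and regression invariance, but apply them without that requirement.

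**Causal identification from non-Gaussian noise.** With raw observations, non-Gaussianity identifies the graph (Shimizu et al., 2006), and heavy tails reveal the causal order (Gnecco et al., 2021). The fourth cumulants behind Theorem 4.2 are those used by Cardoso and Souloumiac (1993). The different growth rates of heavy-tailed squares and cross-products are classical (Davis and Resnick, 1986). Anderson et al. (2017) orthogonalize heavy-tailed mixtures with the sample covariance and then return to the raw data. We know of no earlier minimax bounds for orienting edges from the fluctuations of sample covariances.

| Work | Input | Population changes needed | Contexts or time steps |
|---|---|---|---|
| Shimizu et al. (2006) | raw data | none | $1$ |
| Ouyang et al. (2026) | covariances | interventions | $1+\lceil\log_2d\rceil$ |
| Rathod et al. (2026) | covariances | rank-$r$ variance shifts | $\lceil d/r\rceil$ |
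| This paper, $\nu>4$ | sample covariances | none | $(\log d-\frac12\log\log d)/\mathcal I+O(1)$ |

## 3 Preliminaries

### 3.1 Structural Equation Model

At each time step $t=1,\dots,T$, draw $N$ samples of
$$X=B^\top X+D_t\xi,\qquad D_t=\operatorname{diag}(\sigma_{1t},\dots,\sigma_{dt}).$$
All samples are independent, and the support of $B$ is a DAG $G$. The coordinates of $\xi$ are **independent** Student's $t_\nu$ variables scaled to unit variance, with $\nu>2$. The structural model of Rathod et al. also has independent shocks, although their heavy-tailed analysis uses the multivariate $t$ law. We return to this difference after Theorem 4.2.

Put $W=I-B^\top$, $A_t=W^{-1}D_t$ and $\Sigma_t=A_tA_t^\top$. The estimator sees only
$$S_t=\frac1N\sum_iX_iX_i^\top=A_t\Xi_tA_t^\top,\qquad\text{where }\ \Xi_t=\frac1N\sum_i\xi_i\xi_i^\top .$$

### 3.2 Model Classes and Risks

Fix $\beta\in(0,1)$ and $\kappa\ge2$.

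**Definition 3.1.** The class $\mathcal M$ consists of the models with operator norms $\|W\|,\|W^{-1}\|\le\kappa$, with $\sigma_{jt}\in[1/\kappa,\kappa]$, and with
$$\beta\le|B_{jk}|\,\sigma_{j1}/\sigma_{k1}\le1/\beta\quad\text{for every edge }j\to k.$$
The subclass $\mathcal P$ consists of those in which $D_t$ does not depend on $t$, the edges are vertex-disjoint, and $|B_{jk}|\le\bar\beta:=(1+\beta)/2$.

In $\mathcal M$, edge weights have modulus at least $\beta_0=\beta/\kappa^2$, and each node has at most $s=\lfloor\kappa^2/\beta_0^2\rfloor$ parents. The eigenvalues of $\Sigma_t$ lie in $[\kappa^{-4},\kappa^4]$. Neither heterogeneity nor faithfulness is assumed.

**Definition 3.2.** For a class $\mathcal C$, with infima over estimators based on $S_1,\dots,S_T$, let
$$R_N(\mathcal C)=\inf_{\hat G}\sup_{\mathcal C}\mathbb P(\hat G\ne G),\qquad R_\infty(\mathcal C)=\inf_{(\hat G_N)}\sup_{\mathcal C}\limsup_{N\to\infty}\mathbb P(\hat G_N\ne G).$$

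Constants $c,C>0$ depend on $\nu,\beta,\kappa$. When $\nu\le4$, they may also depend on $T$ and on the exponent $a$ introduced below.

### 3.3 Standard Tools

For $\nu>4$ put $\gamma=1+3/(\nu-4)$, so that $\operatorname{Var}(\xi_j^2)=2\gamma$. Put $\gamma_N=N^{4/\nu-1}$ for $2<\nu<4$, and $\gamma_N=\log N$ for $\nu=4$. Besides the inequalities of Hoeffding, Khintchine and Rosenthal, we use five facts.

- **(F1)** For independent centred $Y_i$ and $1\le\alpha\le2$, $\mathbb E|\sum Y_i|^\alpha\le2\sum\mathbb E|Y_i|^\alpha$ (von Bahr and Esseen, 1965).
- **(F2)** $\sup_x\mathbb P(|Y-x|\le h)\le Ch\int_{|\theta|\le1/h}|\mathbb Ee^{i\theta Y}|\,d\theta$ (Esseen, 1966).
- **(F3)** For i.i.d. centred $Y_i$ with a finite moment of order $p>2$, and fixed $\delta>0$, $\mathbb P(|\sum_{i\le N}Y_i|>\delta N)=O(N^{1-p})$ (Fuk and Nagaev, 1971).
- **(F4)** For i.i.d. square-integrable vectors, the central limit theorem holds in total variation if some partial sum has a density (Prokhorov's theorem; see Bally and Caramellino, 2016).
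- **(F5)** For $2<\nu\le4$, the sequence $\sqrt{N/\gamma_N}\,((\Xi_t)_{jj}-1)$ is tight (Feller, 1971, XVII.5).

## 4 Window Complexity without Heterogeneity

Let $\nu>4$. Give the symmetric $m\times m$ matrices the Frobenius inner product, and let $\Pi$ project onto the diagonal matrices. For $m$ shocks, $\sqrt N(\Xi_t-I)$ converges to the centred Gaussian law $Q$ with covariance operator $2(I+(\gamma-1)\Pi)$.

Let $O$ be orthogonal with rows $o_k$. Let $\Pi'$ project onto the span of the matrices $o_ko_k^\top$, and define $Q'$ like $Q$ with $\Pi'$ in place of $\Pi$. The following lemma measures how well $Q$ and $Q'$ can be told apart.

**Lemma 4.1.** *Put $g=(\gamma-1)^2/(4\gamma)$, $\mathcal E=m-\sum_{k,l}O_{kl}^4$ and $\rho=\int\sqrt{dQ\,dQ'}$. Let $s_i$ be the singular values of the matrix $(O_{kl}^2)$.*

*(a) $\rho=\prod_i\big(1+g(1-s_i^2)\big)^{-1/2}\le\min\{(1+g\mathcal E)^{-1/2},(1+g)^{-\mathcal E/2}\}$.*

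*(b) If $\mathcal E\ge c_0m$ with $c_0>0$, and $M_1,\dots,M_n$ are i.i.d. from $Q$ with $n\ge2$, then*
$$\mathbb P\Big(\sum_t\|\Pi'M_t\|_F^2\ge\sum_t\|\Pi M_t\|_F^2\Big)\le C(c_0,\gamma)\,\rho^n/\sqrt n.$$

*(c) If $m=2$, then $\int\min(dQ^{\otimes n},dQ'^{\otimes n})\ge c\rho^n/\sqrt n$.*

Appendix A contains the proof.

**Theorem 4.2.** *Let $\nu>4$ and*
$$\mathcal I=\frac12\log\left(1+\frac{(\gamma-1)^2}{\gamma}\cdot\frac{\beta^2}{(1+\beta^2)^2}\right).$$
*For all $d\ge2$ and $T\ge1$,*
$$1-\exp\left(-c\,\frac{d\,e^{-\mathcal IT}}{\sqrt T}\right)\le R_\infty(\mathcal P)\le R_\infty(\mathcal M)\le C\,\frac{d\,e^{-\mathcal IT}}{\sqrt T}.$$
*In particular, for either class, the shortest window with error at most $1/3$ is*
$$T^*=\frac{\log d-\frac12\log\log d}{\mathcal I}+O(1).$$

Appendix B contains the proof. As an illustration, $\nu=5$ and $\beta=1/2$ give $1/\mathcal I\approx6.5$.

The upper bound allows every variance profile in $\mathcal M$, including constant ones, so it improves on $\lceil d/r\rceil$ whenever $r=o(d/\log d)$. The lower bound survives if the profiles of $d/2$ nodes are prescribed, because the hard instance can be placed on the other nodes. Thus rank-$r$ shifts with $rT\le d/2$, chosen in advance, save only $O(1)$ steps in the worst case.

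Independence of the shocks is essential. Under multivariate $t$ noise the law of $X$ depends only on $\Sigma_t$, so an isolated edge between two unshifted nodes can never be oriented. The two heavy-tailed models have the same shock marginals but very different window complexity.

### 4.1 Finite-Sample Analysis under Infinite Kurtosis

As $\nu\downarrow4$ we have $\mathcal I\to\infty$, and the sample size becomes the limiting resource. In this subsection and the next, fix $2<\nu\le4$, $T\ge1$ and $a>4/(\nu-2)$. Limits are taken as $N\to\infty$, uniformly over $2\le d\le N^{1/a}$. Put
$$x_N=d\,\gamma_N^{-(T-1)/2}.$$
Choose $\alpha\in(1,\nu/2)$ with $a(\alpha-1)>2$. Then
$$d^2N^{1-\alpha}\le N^{-c}.\tag{1}$$

**Proposition 4.3.** *$R_N(\mathcal M)\le Cx_N+o(1)$, and a polynomial-time estimator attains this bound.*

*Proof.* The case $T=1$ is trivial, so let $T\ge2$.

**Step 1: The estimator.** For $j\notin P$ and $|P|\le s$, let $\hat w_{j,P}^\top X$ be the residual of $X_j$ on $X_P$, fitted from $S_1$. Call $(j,P)$ a *candidate* if all fitted coefficients have modulus at least $\beta_0/2$. Its instability is
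$$\Phi(j,P)=\prod_{t=2}^T\big(1+N|(S_t\hat w_{j,P})_P|^2\big).$$
A candidate $(k,P')$ *challenges* $(j,P)$ if $k\in P$ and $|\hat w_{k,P'}^\top S_1\hat w_{j,P}|\ge\beta_0/(4\kappa^2)$. Simultaneously delete all candidates that have a challenger with smaller $\Phi$. For each $j$, output the surviving $P$ with the least residual variance.

**Step 2: There are few candidates.** Fix a small constant $\delta$. Let $\mathcal G$ be the event that all entries of all $S_t-\Sigma_t$ have modulus at most $\delta$, and that $N^{-1}\sum_iX_{ki}^2\xi_{ji}^2\le C$ at time $1$ for every edge $k\to j$. The summands have bounded $\alpha$-th moments by Rosenthal's inequality. Hence (F1) and (1) give $\mathbb P(\mathcal G)\to1$.

On $\mathcal G$, fitted coefficients are within $C\delta$ of their bounded population values. So every candidate belongs to the deterministic list $\mathcal L$ of pairs $(j,P)$ whose population coefficients all have modulus at least $\beta_0/4$.

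For $(j,P)\in\mathcal L$ and a small constant $c_1$, the set $P\cup\{j\}$ is connected in the graph $\{kl:|(\Sigma_1)_{kl}|\ge c_1\}$. Otherwise, the normal equations of a component not containing $j$ would make its coefficients $O(c_1)$. This graph has degree at most $\kappa^8/c_1^2$. Therefore $\mathcal L$ has $O(1)$ members for each $j$.

**Step 3: Reduction to $O(d)$ comparisons.** Fix a topological order. Call $(j,P)$ *true* if $P=\mathrm{pa}(j)$, and *backward* if the last node $k$ of $P\cup\{j\}$ lies in $P$. The following hold on $\mathcal G$.

- A backward candidate is challenged by $(k,\mathrm{pa}(k))$, since $\operatorname{Cov}(\sigma_{k1}\xi_k,\hat w^\top X)=\sigma_{k1}^2\hat w_k$ with $\hat w=\hat w_{j,P}$ held fixed.
- A true candidate for $j$ is challenged only by backward ones. Any other candidate for a parent of $j$ involves only predecessors of $j$, so its residual is uncorrelated with $\xi_j$.
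- A candidate that is neither true nor backward omits a parent, since otherwise its extra population coefficients would vanish. Its population residual variance therefore exceeds $\sigma_{j1}^2$ by at least $\beta_0^2/\kappa^4$.

So the output is correct if $\Phi_{\rm true}<\Phi_{\rm backward}$ for $O(d)$ fixed pairs of members of $\mathcal L$, namely those in which the response of one is a regressor of the other.

**Step 4: Anti-concentration.** Take a backward member of $\mathcal L$, with last node $k$ and fitted vector $\hat w$. Condition on the data at time $1$, assumed to satisfy the part $\mathcal G_1$ of $\mathcal G$ that concerns them. At any later time,
$$Y:=X_k\,\hat w^\top X=(\sigma\xi_k+V)(\hat w_k\sigma\xi_k+V').$$
Here $(V,V')$ is independent of $\xi_k$ and has bounded variance, and $c\le|\hat w_k|\sigma^2\le C$.

Let $Y^*$ be an independent copy of $Y$. With probability at least $1/2$, the variables $V,V',Y^*$ are bounded by a constant. If also $C\le|\xi_k|\le c|\theta|^{-1/2}$, then $c\xi_k^2\le|Y-Y^*|\le1/|\theta|$. Hence, for small $\theta$,
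$$1-|\mathbb Ee^{i\theta Y}|^2=\mathbb E[1-\cos\theta(Y-Y^*)]\ge c\theta^2\int_C^{c|\theta|^{-1/2}}u^{3-\nu}\,du.$$
For $|\theta|\le N^{-1/2}$, this is at least $c|\theta|^{\nu/2}$ if $\nu<4$, and at least $c\theta^2\log N$ if $\nu=4$. Apply (F2) with $h=\sqrt N$ and sum over intervals of that length. For any $n\ge N/3$ copies of $Y$, we get
$$\sup_x\mathbb E\,\frac1{1+(\sum_{i\le n}Y_i-x)^2/N}\le C\gamma_N^{-1/2}.\tag{2}$$

**Step 5: One comparison.** Let $w_j^\top$ be row $j$ of $W$, where $j$ is the response of the true candidate. Put $z_t=\sqrt N(S_tw_j)_{\mathrm{pa}(j)}$ and $y_t=\sqrt N(S_t\hat w)_k$. On $\mathcal G$ the true coefficients are fitted with error at most $C|z_1|/\sqrt N$, so
$$\Phi_{\rm true}\le C(1+|z_1|^2)^{T-1}\prod_{t\ge2}(1+|z_t|^2),\qquad\Phi_{\rm backward}\ge\prod_{t\ge2}(1+y_t^2).$$

Split the samples at time $t$ into halves, so that $z_t=z'+z''$ and $|z_t|^2\le2|z'|^2+2|z''|^2$. Both terms have bounded expectation. For each, condition on its own half and apply (2) to the other half. This gives
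$$\mathbb E\Big[\frac{1+|z_t|^2}{1+y_t^2}\,\Big|\,\text{time }1\Big]\le C\gamma_N^{-1/2}\quad\text{on }\mathcal G_1.$$
Khintchine's inequality, applied to the signs of the $\xi_{ji}$, bounds $\mathbb E[(1+|z_1|^2)^{T-1}1_{\mathcal G_1}]$ by a constant. By Markov's inequality for $\Phi_{\rm true}/\Phi_{\rm backward}$, the comparison fails on $\mathcal G$ with probability at most $C\gamma_N^{-(T-1)/2}$. A union bound finishes the proof. ∎

### 4.2 Matching Information-Theoretic Lower Bound

Fix $b\in(\beta,\bar\beta)$ and let $A^{(0)}=\begin{pmatrix}1&0\\b&1\end{pmatrix}$. Let $A^{(1)}$ be the upper triangular matrix with positive diagonal that gives the same covariance. It describes the reversed edge, with weight $b/(1+b^2)$ and shock scales $(1+b^2)^{\pm1/2}$, so its standardized weight in Definition 3.1 is again $b$.

For $\omega\in\{0,1\}$, let $\pi_\omega$ be uniform on a small neighbourhood of $A^{(\omega)}$ among triangular matrices of the same type. All these models lie in $\mathcal P$. Let $p_\omega$ be the resulting density of the $2\times2$ matrices $(S_1,\dots,S_T)$.

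**Lemma 4.4.** *For large $N$, $\varrho:=\int\min(p_0,p_1)\ge c\gamma_N^{-(T-1)/2}$.*

Sample covariances between different components of the graph are also observed, and Section 5 shows that they can be informative. The next lemma rules this out in the present range.

**Lemma 4.5.** *Let $Z$ be a $(d-2)\times N$ matrix of independent shocks, and fix $\epsilon>0$. Consider the $N\times2$ matrices $V$ with orthonormal columns whose rows satisfy $d\sum_i|v_i|^{2\alpha}\le N^{-\epsilon}$. Uniformly over these, the law of $(ZV,ZZ^\top)$ is within $o(1)$ in total variation of a law that does not depend on $V$.*

Appendices C and D contain the proofs.

**Theorem 4.6.** *$R_N(\mathcal P)\ge\frac12-Cx_N^{-1/2}-o(1)$.*

*Proof.* **Step 1: Prior.** Form $n=\lfloor d/2\rfloor$ pairs of nodes. Independently give each a fair orientation $\omega$ and a mixing matrix from $\pi_\omega$. By Lemma 4.4 the claim is trivial unless $n\varrho\ge1$, so assume this.

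**Step 2: Marking ambiguous pairs.** Mark each pair with probability $\min(p_0,p_1)/p_\omega$, evaluated at its $T$ diagonal blocks. The marks are independent and have probability $\varrho$. Given that a pair is marked, its orientation is fair and independent of its blocks.

Define a second law by choosing a uniform pair and conditioning it to be marked. Its likelihood ratio to the original law is the number of marks divided by $n\varrho$. The two laws are therefore within $(n\varrho)^{-1/2}\le Cx_N^{-1/2}$ in total variation. Work under the second law, and reveal the chosen pair and all other mixing matrices.

**Step 3: Removing the other entries.** Let $\mathsf X_t$ be the $N\times2$ data of the chosen pair, and put $V_t=\mathsf X_t(\mathsf X_t^\top\mathsf X_t)^{-1/2}$. Let $Z_t$ hold the other shocks, which remain i.i.d. Then $S_t$ is a known function of the chosen block and $(Z_tV_t,Z_tZ_t^\top)$.

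In terms of the pair's own shocks, $|v_i|^2=\xi_i^\top\Xi_t^{-1}\xi_i/N$. Before conditioning, $\Xi_t\succeq I/2$ fails with probability $O(N^{1-\alpha})$ by (F1), and $\sum_i|v_i|^{2\alpha}\le2$ always. Hence $\mathbb E\sum_i|v_i|^{2\alpha}\le CN^{1-\alpha}$. Conditioning on the mark costs a factor of at most $1/\varrho\le d$.

By (1) and Markov's inequality, Lemma 4.5 applies to every $V_t$ with probability $1-o(1)$. Up to $o(1)$ in total variation, the observations are thus independent of the chosen orientation. ∎

Together, the two bounds put the threshold at $\gamma_N\asymp d^{2/(T-1)}$ for $T\ge2$. For $\nu=4$ this reads $\log N\asymp d^{2/(T-1)}$. For $\nu<4$ it reads
$$N\asymp d^{\frac{2\nu}{(4-\nu)(T-1)}},$$
provided the exponent exceeds $4/(\nu-2)$. For $T=2$, that condition is $\nu>2\sqrt2$.

## 5 An Example Where More Data Hurts

Theorem 4.6 assumes that $N$ is large, which is unusual for a lower bound. Some such assumption is necessary.

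**Theorem 5.1.** *Let $2<\nu\le4$ and $N=\lceil d^a\rceil$, where*
$$\max\Big\{\frac1{\nu-2},\frac2{\nu-1}\Big\}<a<\frac2{\nu-2}.$$
*Then $R_N(\mathcal P)\to0$ as $d\to\infty$, already for $T=1$.*

Appendix E contains the proof. In this range, some variables have one observation that dominates their sample variance. The corresponding columns of $S_1$ are noisy copies of raw observations, and these orient the other edges. For larger $N$ the effect averages out.

For $\nu=3$ and $N=\lceil d^a\rceil$, the minimax error on $\mathcal P$ behaves as follows.

| | $1<a<2$ | $4<a<6$ | $a>6$ |
|---|---|---|---|
| $T=1$ | $\to0$ | $\ge\frac12-o(1)$ | $\ge\frac12-o(1)$ |
| $T=2$ | $\to0$ | $\ge\frac12-o(1)$ | $\to0$ |

## 6 Conclusion

With independent Student's $t$ shocks and $\nu>4$, sampling error supplies the heterogeneity that second-order methods need. A logarithmic window suffices, and Theorem 4.2 gives its length up to an additive constant. For $\nu\le4$, a truncated kurtosis determines the trade-off between window length and sample size, and the information in a sample covariance matrix need not increase with $N$.

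## 7 Limitations and Future Work

Theorem 4.2 takes $N\to\infty$ first, and its estimator searches over all DAGs. The finite-sample results leave open the range $d^{2/(\nu-2)}\le N\le d^{4/(\nu-2)}$. Theorem 5.1 is proved only for $\mathcal P$. All constants depend on conditioning, and dense graphs are not covered.

## References

- Anderson, Goyal, Nandi and Rademacher (2017). Heavy-tailed analogues of the covariance matrix for ICA. arXiv:1702.06976.
- Bachoc, Muehlmann, Nordhausen and Virta (2024). Large-sample properties of non-stationary source separation for Gaussian signals. *Electron. J. Statist.* 18.
- von Bahr and Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.
- Bally and Caramellino (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli* 22.
- Bi, Guo, Cai, Li, Li and Calhoun (2026). From quadratic to linear sample complexity in multi-environment independent component analysis. arXiv:2611.06228.
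- Cardoso and Souloumiac (1993). Blind beamforming for non-Gaussian signals. *IEE Proc. F* 140.
- Davis and Resnick (1986). Limit theory for the sample covariance and correlation functions of moving averages. *Ann. Statist.* 14.
- Esseen (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete* 5.
- Feller (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II.
- Fuk and Nagaev (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* 16.
- Ghassami, Salehkaleybar, Kiyavash and Zhang (2017). Learning causal structures using regression invariance. arXiv:1705.09644.
- Gnecco, Meinshausen, Peters and Engelke (2021). Causal discovery in heavy-tailed models. *Ann. Statist.* 49.
- Montagna (2025). On the identifiability of causal graphs with the invariance principle. arXiv:2510.13583.
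- Ouyang, Wang and Seigal (2026). Tensor-based second-order causal discovery. arXiv:2606.18074.
- Pham and Cardoso (2001). Blind separation of instantaneous mixtures of nonstationary sources. *IEEE Trans. Signal Process.* 49.
- Rathod, Belsare, Nautiyal, Laad and Kumaraguru (2026). Sample complexity of causal identification with temporal heterogeneity. arXiv:2602.06899.
- Shimizu, Hoyer, Hyvärinen and Kerminen (2006). A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7.

## Appendix A. Proof of the Gaussian Comparison (Lemma 4.1)

**(a)** The Gram matrix between the orthonormal systems $(o_ko_k^\top)$ and $(e_le_l^\top)$ is $(O_{kl}^2)$. Apart from zeros, $\Pi+\Pi'$ therefore has eigenvalues $1\pm s_i$. The affinity formula for centred Gaussians gives
$$\rho^{-2}=\gamma^{-m}\det\Big(I+\tfrac{\gamma-1}2(\Pi+\Pi')\Big)=\prod_i\big(1+g(1-s_i^2)\big).$$
Now use $\sum_i(1-s_i^2)=\mathcal E$, together with $1+gu\ge(1+g)^u$ for $u\in[0,1]$.

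**(b)** The log-likelihood ratio of $Q'^{\otimes n}$ to $Q^{\otimes n}$ is
$$L=\frac{\gamma-1}{4\gamma}\sum_t\big(\|\Pi'M_t\|_F^2-\|\Pi M_t\|_F^2\big).$$
Let $\bar Q=\rho^{-1}\sqrt{QQ'}$. This is a Gaussian law with covariance between $2I$ and $2\gamma I$. The probability in question equals $\rho^n\,\mathbb E_{\bar Q}[e^{-L/2}1_{L\ge0}]$.

The operator $\Pi'-\Pi$ has rank at most $2m$ and squared Frobenius norm $2\mathcal E$, so $\|\Pi'-\Pi\|^2\ge c_0$. Under $\bar Q$, the variable $L$ is therefore a linear combination of independent $\chi^2_n$ variables with one coefficient bounded away from zero. Its density is at most $C/\sqrt n$, which proves (b).

**(c)** The integral equals $\rho^n\,\mathbb E_{\bar Q}e^{-|L|/2}$. For $m=2$, the range of each projection is spanned by the identity matrix and one traceless unit matrix. The reflection exchanging these two traceless matrices preserves $\bar Q$ and changes the sign of $L$. Since $\Pi'-\Pi$ has rank at most two, $L$ is a bounded multiple of the difference of two independent $\chi^2_n$ variables.

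Half the mass of $\chi^2_n$ lies in $O(\sqrt n)$ unit intervals. By Cauchy–Schwarz, two copies fall in the same interval with probability at least $c/\sqrt n$. ∎

## Appendix B. Proof of the Window Bound (Theorem 4.2)

**Step 1: The estimator.** For a DAG $G'$, let $W'X$ be the vector of population residuals of each node on its $G'$-parents at time $1$. Call $G'$ *compatible* if its coefficients have modulus at least $\beta_0$ and every $W'\Sigma_tW'^\top=:D_t'^2$ is diagonal. The true graph is compatible. For compatible $G'$, write $j\approx k$ if $\sigma'_{jt}/\sigma'_{kt}$ does not depend on $t$.

These are finitely many equalities and weak inequalities between smooth functions of $(\Sigma_t)$. Checking them on $(S_t)$ with tolerance $N^{-1/4}$ gives the right answers with probability tending to one.

Let $\hat W'$ be fitted from $S_1$. Let $R'_t$ be the correlation matrix of $\hat W'S_t\hat W'^\top$, and let $\bar R'$ be its average over $t$. Output the compatible graph that minimizes
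$$\operatorname{score}(G')=N\sum_t\sum_{j\ne k,\ j\approx k}(R'_t-\bar R')_{jk}^2.$$

**Step 2: The limiting scores.** The matrix $O_t=D_t'^{-1}W'A_t$ is orthogonal. Put $O=O_1$, $\Lambda_t=D_1^{-1}D_t$ and $\Lambda'_t=D_1'^{-1}D'_t$, so that $O_t=\Lambda_t'^{-1}O\Lambda_t$. Orthogonality gives $O\Lambda_t^2O^\top=\Lambda_t'^2$, and taking square roots gives $O\Lambda_t=\Lambda'_tO$. Hence $O_t=O$, and $O$ maps the coordinate space of each $\approx$-class of $G$ onto that of an $\approx$-class of $G'$.

Write $M_t=\sqrt N(\Xi_t-I)$ and $\hat W'=(I+H/\sqrt N)W'$, where $H=O_P(1)$. For $j\ne k$,
$$\sqrt N(R'_t)_{jk}=(OM_tO^\top)_{jk}+H_{jk}\frac{\sigma'_{kt}}{\sigma'_{jt}}+H_{kj}\frac{\sigma'_{jt}}{\sigma'_{kt}}+o_P(1).$$
When $j\approx k$, centring over $t$ removes the $H$ terms. Conjugation by $O$ preserves the Frobenius norm of each class block. Also, a sum of squares of $T$ mean-subtracted i.i.d. Gaussian vectors has the law of the same sum for $T-1$ independent ones. Jointly over $G'$, it follows that
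$$\operatorname{score}(G')-\operatorname{score}(G)\Rightarrow\sum_{t=1}^{T-1}\big(\|\Pi M_t\|_F^2-\|\Pi'M_t\|_F^2\big),\qquad M_t\overset{\rm iid}\sim Q.\tag{3}$$

**Step 3: Splitting an alternative into blocks.** Put $U=A_1^{-1}$ and $U'=D_1'^{-1}W'=OU$, with rows $u_j$ and $u'_j$. Both matrices have singular values in $[\kappa^{-2},\kappa^2]$. Each is triangular in some order, so its diagonal entries lie in the same interval. Their nonzero entries thus have modulus at least $\beta_0/\kappa^2$, and both graphs have bounded degree.

Let $J^*$ be the set of nodes whose parent sets differ in $G$ and $G'$. Outside $J^*$ we have $u'_j=u_j$. Since $U^\top U=U'^\top U'$,
$$\sum_{j\in J^*}u_ju_j^\top=\sum_{j\in J^*}u'_ju_j'^\top.\tag{4}$$
Join two nodes if their rows of $U$ have intersecting supports. This defines a bounded-degree graph that does not depend on $G'$. Split $J^*$ into connected components $J$ in this graph. The left side of (4) is block diagonal, with one block on $\bigcup_{j\in J}\operatorname{supp}u_j$ for each $J$.

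If $k\in J^*$ has no $G'$-child in $J^*$, then column $k$ of (4) is $u'_k(k)\,u'_k$. This determines $u'_k$ and places its support in the block of $k$. Subtract $u'_ku_k'^\top$ and repeat. It follows that (4) holds for each $J$ separately. Hence $O$ is block diagonal, with an orthogonal block $O_J$ on each $J$ and the identity elsewhere.

The same procedure reconstructs $O_J$ from $J$ and the number of $G'$-children in $J$ of each node of $J$: remove a node with count zero, then lower the counts of its parents. A bounded-degree graph has at most $dC^m$ connected sets of size $m$. So, over all compatible graphs, there are at most $dC^m$ blocks $(J,O_J)$ of size $m$.

**Step 4: Every block has $\mathcal E\ge4\lambda$, where $\lambda=\beta^2/(1+\beta^2)^2$.** Take $k\in J$ with no $G'$-child in $J$. Column $k$ of $U'=OU$, restricted to the rows in $J$, shows that $o_k$ is a positive multiple of $(u_l(k))_{l\in J}$. Up to scale, this vector has entry $1$ at $k$ and entries of modulus in $[\beta,1/\beta]$ at the $G$-children of $k$ in $J$. Such a child exists, since otherwise $u'_k=u_k$.

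The probability vector $p_l=O_{kl}^2$ therefore satisfies $\max_lp_l\le1/(1+\beta^2)$. Consequently
$$\sum_lp_l^2\le\frac{1+\beta^4}{(1+\beta^2)^2}=1-2\lambda.$$
The function $h(p)=p(1-p)$ is subadditive, and $\mathcal E=\sum_{j,l\in J}h(O_{jl}^2)$. Column $l$ contributes at least $h(p_l)+h(1-p_l)=2h(p_l)$. Summing over $l$ gives $\mathcal E\ge4\lambda$.

**Step 5: Every block has $\mathcal E\ge c|J|$.** Suppose that $k\in J$ and $|o_k\mp e_l|\le\delta$ for a small constant $\delta$. Then $|u'_k\mp u_l|\le\kappa^2\delta$, so these two rows have equal supports. As $k\in J^*$, this forces $l\ne k$ and makes $k$ a $G$-parent of $l$.

On the other hand, $U'^{-1}=A_1O^\top$ has $(k,k)$ entry at least $\kappa^{-2}$. Thus $|(A_1)_{kl}|\ge\kappa^{-2}-\kappa^2\delta>0$, so $l$ is a $G$-ancestor of $k$. This contradicts acyclicity. Hence $\max_lO_{kl}^2\le1-c$, and each row contributes at least $c$ to $\mathcal E$.

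**Step 6: Upper bound.** The limit in (3) is a sum over blocks. If it is nonpositive for some $G'\ne G$, then so is the term of some block. By Steps 4 and 5 and Lemma 4.1(a), a block of size $m$ has $\rho\le\min(e^{-\mathcal I},e^{-cm})$. For $T\ge3$, the portmanteau theorem and Lemma 4.1(b) give
$$\limsup_N\mathbb P(\hat G\ne G)\le\frac{Cd}{\sqrt T}\sum_{m\ge1}C^m\min(e^{-\mathcal I},e^{-cm})^{T-1}.$$
For $m\ge2\mathcal I/c$, the summand is at most $e^{-\mathcal I(T-1)}(Ce^{-c(T-1)/2})^m$. So the sum is $O(e^{-\mathcal IT})$ once $T$ exceeds a constant. Smaller $T$ are covered by enlarging $C$.

**Step 7: Lower bound.** Take $\lfloor d/2\rfloor$ pairs. Independently give each the mixing matrix $A^{(0)}$ or $A^{(1)}$ of Section 4.2, now with $b=\beta$, by a fair coin. Let $A$ be the full mixing matrix in which every pair uses $A^{(0)}$.

By (F4), $\sqrt N(A^{-1}S_tA^{-\top}-I)$ converges in total variation to a Gaussian matrix under each of these finitely many models. In the limit, the blocks between different components have i.i.d. standard normal entries whatever the orientations. The diagonal blocks are independent of them and of each other.

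The diagonal block of a pair has law $Q$ or $Q'$, according to its orientation, where $O_{11}^2=1/(1+\beta^2)$. The singular values in Lemma 4.1 are $1$ and $(1-\beta^2)/(1+\beta^2)$, so $\rho=e^{-\mathcal I}$. By part (c), each pair has Bayes error at least $ce^{-\mathcal IT}/\sqrt T$. The best probability of orienting all pairs is therefore at most
$$\big(1-ce^{-\mathcal IT}/\sqrt T\big)^{\lfloor d/2\rfloor}.$$
Solving $de^{-\mathcal IT}/\sqrt T\asymp1$ gives $T^*$. ∎

## Appendix C. Overlap of the Two Orientations (Lemma 4.4)

**Step 1: Smoothness at scale $N^{-1/2}$.** Let $f$ be the density of the $2\times2$ matrix $\Xi$. The density of a pair of shocks dominates a constant multiple of the standard Gaussian density. So each sample can be generated as a standard Gaussian with a fixed positive probability. Let $n$ count these samples, and let $\Gamma$ be the sum of their outer products.

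By (F5) and Chebyshev's inequality, for a large constant $K$ the following event has probability at least $1/2$:
$$n\ge cN,\quad\|\Gamma-nI\|\le K\sqrt N,\quad|\Xi_{12}|\le\frac K{\sqrt N},\quad\max_j|\Xi_{jj}-1|\le K\sqrt{\frac{\gamma_N}N}.$$
Let $f_0\le f$ be the sub-density of $\Xi$ on this event.

Given $n$ and the other samples, $\Gamma$ is Wishart. Its log-density has gradient $\frac{n-3}2\Gamma^{-1}-\frac12I$, which is $O(N^{-1/2})$ within distance $O(\sqrt N)$ of $nI$. Therefore
$$f(\Xi')\ge cf_0(\Xi)\quad\text{whenever }\ \Xi'=\Xi+O(N^{-1/2}).\tag{5}$$

**Step 2: Change of variables.** Let $S_1$ lie in a small fixed neighbourhood of $A^{(0)}A^{(0)\top}$, and let $\Xi_1$ be near $I$. For each $\omega$, Cholesky factorization gives a unique $A_\omega$ in the support of $\pi_\omega$ with $A_\omega\Xi_1A_\omega^\top=S_1$. The map $\Xi_1\mapsto A_\omega$ has Jacobian bounded above and below. Hence
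$$p_\omega(S_1,\dots,S_T)\ge c\int f_0(\Xi_1)\prod_{t\ge2}f(A_\omega^{-1}S_tA_\omega^{-\top})\,d\Xi_1.\tag{6}$$

**Step 3: Collisions.** Partition the support of $f_0$ into $O(\sqrt{\gamma_N})$ cells by placing $\Xi_{11}/\Xi_{22}$ in intervals of length $N^{-1/2}$. Put $\Xi_t=A_0^{-1}S_tA_0^{-\top}$ and $R=A_1^{-1}A_0$, where the subscripts on $A$ now denote orientations. Then $R$ is bounded and $R\Xi_1R^\top=\Xi_1$.

If $\Xi_t$ lies in the cell of $\Xi_1$, it is a scalar multiple of $\Xi_1$ plus $O(N^{-1/2})$. In that case $R\Xi_tR^\top=\Xi_t+O(N^{-1/2})$. By (5) and (6),
$$\min(p_0,p_1)\ge c\int\prod_{t=1}^Tf_0(\Xi_t)\,1\{\text{all }\Xi_t\text{ share a cell}\}\,d\Xi_1.$$
Integrate over $S_1,\dots,S_T$ and apply Jensen's inequality:
$$\varrho\ge c\sum_{\rm cells}\Big(\int_{\rm cell}f_0\Big)^T\ge c\gamma_N^{-(T-1)/2}.\qquad∎$$

## Appendix D. The Entries between Components (Lemma 4.5)

Call a quantity *negligible* if it is $O_P(N^{-c})$ for some $c>0$, uniformly in $V$.

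**Step 1: Splitting off Gaussian noise.** Each shock is Gaussian with random variance $(\nu-2)/\chi^2_\nu$. Put $\eta=1/\log N$. All these variances exceed $\eta^2$ with probability $1-o(1)$. Up to $o(1)$ in total variation, we may thus write
$$Z=Y+\eta\mathsf G.$$
Here $\mathsf G$ is an independent standard Gaussian matrix, and $Y_{ki}$ is Gaussian with random variance $\tau_{ki}$. The $\tau_{ki}$ are i.i.d. copies of $\tau=((\nu-2)/\chi_\nu^2-\eta^2)_+$.

Put $L=N^{1/(a(\alpha-1))}$. Then $d\le L^{\alpha-1}\le L$, and $L/\sqrt N$ is negligible. Moreover,
$$d\,\mathbb E[\tau1_{\tau>L}]\le CL^{\alpha-\nu/2},\qquad\mathbb E[\tau^21_{\tau\le L}]\le CL^{2-\alpha}\le CL/d.\tag{7}$$

**Step 2: A coupling.** Split row $k$ as $Y_k=Y_k^-+Y_k^+$, according to whether $\tau_{ki}\le L$ or not. Put
$$\Omega_k=\operatorname{diag}_i(\tau_{ki}1_{\tau_{ki}\le L}),\qquad K_k=V^\top\Omega_kV,\qquad\mu=\mathbb E[\tau1_{\tau\le L}].$$
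Then $\mu\to1$. By (F1), $\sum_k\mathbb E\|K_k-\mu I\|^\alpha\le Cd\sum_i|v_i|^{2\alpha}$. Hence $\sum_k\|K_k-\mu I\|^2$ is negligible.

Take independent standard Gaussian vectors $\zeta_k\in\mathbb R^2$, forming the rows of a matrix $\zeta$. If $K_k\succeq I/2$, set
$$F_k=\Omega_kVh_k,\qquad h_k=K_k^{-1}\big(K_k^{1/2}\zeta_k-V^\top Y_k^-\big).$$
Otherwise set $F_k=0$. Let $\tilde Y=Y+F$. Given the variances, this replaces the Gaussian projection $V^\top Y_k^-$ by an independent copy and keeps its regression residual. So $\tilde Y$ has the law of $Y$.

With probability $1-o(1)$, we have $V^\top\tilde Y_k=K_k^{1/2}\zeta_k+V^\top Y_k^+$ for all $k$. By the first bound in (7),
$$\|\tilde YV-\sqrt\mu\,\zeta\|_F\ \text{ is negligible.}\tag{8}$$

**Step 3: The Gram matrix barely moves.** Given the variances, and when $K_k\succeq I/2$, the vector $h_k$ is Gaussian with covariance at most $4I$. So (7) gives $\mathbb E|F_k|^2\le CL/d$.

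For $l\ne k$, the row $Y_l$ is independent of $F_k$ and has covariance at most $I$. Hence $\mathbb E\langle F_k,Y_l\rangle^2\le CL/d$. For $l=k$, conditional Gaussian moment bounds give
$$\mathbb E\langle F_k,Y_k\rangle^2\le C\,\mathbb E\operatorname{tr}(V^\top\Omega_k^3V)\le CL^2/d.$$
Thus $\|FY^\top\|_F+\|F\|_F^2=O_P(L)$. Also $\|\tilde YV\|_F^2=O_P(d)$. It follows that $\Psi=\tilde Y(I-VV^\top)\tilde Y^\top$ satisfies $\|\Psi-YY^\top\|_F=O_P(L)$.

By (F1), all diagonal entries of $YY^\top$ exceed $N/2$ with probability $1-o(1)$. Its off-diagonal part has Frobenius norm $O_P(d\sqrt N)=o_P(N)$. So $YY^\top\succeq NI/3$ with probability $1-o(1)$.

For positive semidefinite $P$ and positive definite $P'$, solving
$$P-P'=\sqrt P(\sqrt P-\sqrt{P'})+(\sqrt P-\sqrt{P'})\sqrt{P'}$$
in their eigenbases gives $\|\sqrt P-\sqrt{P'}\|_F\le\|P-P'\|_F/\sqrt{\lambda_{\min}(P')}$. Therefore
$$\|\Psi^{1/2}-(YY^\top)^{1/2}\|_F\ \text{ is negligible.}\tag{9}$$

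**Step 4: Smoothing.** Given $\tilde Y$, choose an orthonormal basis of $\mathbb R^N$ that begins with the columns of $V$ and in which $\tilde Y=[\tilde YV,\Psi^{1/2},0]$. The noise $\eta\mathsf G$ keeps its law in this basis. The statistic $(ZV,ZZ^\top)$ consists of the first two columns and the Gram matrix of $\tilde Y+\eta\mathsf G$.

Replace the mean by $[\sqrt\mu\,\zeta,(YY^\top)^{1/2},0]$, which does not involve $V$. By (8) and (9), the two means differ by $o_P(\eta)$ in Frobenius norm. The change in total variation is therefore $o(1)$. ∎

## Appendix E. Recovery from One Matrix (Theorem 5.1)

Drop the time index. Choose $\alpha<\nu/2$ so close to $\nu/2$ that
$$a(2\alpha-1)>2,\qquad2a(\alpha-1)>1,\qquad2(\alpha-1)>\nu/2-1.$$

**Step 1: The skeleton.** Fix a small constant $\delta$. With probability $1-o(1)$:

- every off-diagonal entry of $\Xi$ has modulus at most $\delta$, by (F3) and $d^2N^{1-2\alpha}\to0$;
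- every diagonal entry is at least $1/2$, by truncation and Hoeffding's inequality;
- every edge has an endpoint $l$ with $\Xi_{ll}\le2$, by (F1) and $dN^{2(1-\alpha)}\to0$.

Then $S_{jk}=B_{jk}\sigma_j^2\Xi_{jj}+O(\delta)$ for an edge $j\to k$, and $S_{jk}=O(\delta)$ for a non-edge. Thresholding finds the skeleton.

**Step 2: Edges with a large sample variance.** Suppose that $j\to k$ and $\max(S_{jj},S_{kk})>K$ for a large constant $K$. One of $\Xi_{jj},\Xi_{kk}$ is then at least $cK$, and the other is at most $2$. We have $S_{jk}/S_{jj}=B_{jk}+O(\delta)$, whereas
$$\frac{S_{jk}}{S_{kk}}=\frac{B_{jk}\sigma_j^2\Xi_{jj}+O(\delta)}{B_{jk}^2\sigma_j^2\Xi_{jj}+\sigma_k^2\Xi_{kk}+O(\delta)}$$
is within $O(1/K)$ of $1/B_{jk}$ or of $0$. Since $\beta_0\le|B_{jk}|\le\bar\beta<1$, only the causal direction has a regression coefficient with modulus in $[\beta_0/2,1]$. This orients the edge.

**Step 3: Variables dominated by one observation.** Take the smallest index $l$ in each component of $G$, and call it a *probe* if $S_{ll}\ge\log N$. These events are independent. Each has probability at least $cN^{1-\nu/2}(\log N)^{-\nu/2}$, because one large observation suffices. As $a<2/(\nu-2)$, there are at least $d^c$ probes with probability $1-o(1)$.

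Put $K'=2\kappa^4$. Stop the partial sums of $X_{li}^2$ when they first exceed $K'N$. Independence of the remaining terms and (F1) give
$$\mathbb P\Big(\sum_iX_{li}^2-\max_iX_{li}^2>2K'N\Big)\le\mathbb P\Big(\sum_iX_{li}^2>K'N\Big)^2\le CN^{2(1-\alpha)}.$$
This is of smaller order than the probability of being a probe.

Let $z_l$ be the vector $(X_{li})_{i\le N}$ normalized to unit length, and let $z_l^*$ be the nearest signed coordinate vector. Given that $l$ is a probe, the last display shows that $\mathbb E|z_l-z_l^*|^2=o(1)$. The conditional law of $z_l$ is invariant under signed permutations. So $z_l^*$ is uniform, and $z_l-z_l^*$ has covariance $o(1/N)I$.

**Step 4: The remaining edges.** Take an edge on $\{j,k\}$ with $S_{jj},S_{kk}\le K$, and write $x_i=(X_{ji},X_{ki})$. For each probe $l$ in another component, we can compute
$$y_l=\sqrt{N/S_{ll}}\,(S_{jl},S_{kl})=\sum_iz_{li}x_i.$$
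Condition on the $x_i$ and on the set of probes. The $y_l$ are independent. Since $\sum_i|x_i|^2\le2KN$, Step 3 shows that each is within $o(1)$ in mean square of a uniformly chosen $\pm x_i$.

Let $\phi$ be a fixed bounded Lipschitz function and $\epsilon>0$. Apply Hoeffding's inequality first over the probes and then over the $x_i$, whose law is symmetric. The average of $\phi(y_l)$ is within $\epsilon$ of $\mathbb E\phi(X_j,X_k)$, except with probability $O(e^{-cd^c})$. A union bound makes this hold for all such edges.

The possible laws of $(X_j,X_k)$ under the two orientations form two weakly compact sets. They are disjoint, because a linear model with independent non-Gaussian shocks is determined by its law (Shimizu et al., 2006). By compactness, finitely many bounded Lipschitz functions separate the two sets by a positive margin. Their averages over the probes orient every remaining edge. ∎
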